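\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textbf{(#1):}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{\LARGE\bf Selective Recruitment by Silencing Controls in
Linear-Threshold Thalamocortical Networks:\\ Exact Conditions and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective attention can be modeled as the inhibition of task-irrelevant
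populations and the recruitment of task-relevant ones along a hierarchy of
timescales $\tau_1\ge\dots\ge\tau_N$. For saturated linear-threshold
thalamocortical networks with exponentially stable reduced-order layers,
McCreesh and Cort\'es obtained this behavior on bounded time intervals in the
limit of vanishing timescale ratios. We replace the limit by a sharp estimate
and prove a converse. Suppose that the controls have an inhibitory direction,
and that the reduced-order layers below the top one are globally asymptotically
stable for each frozen input. Then, for any interconnection graph, constant
background input, and ratios below a threshold, constant controls make layer
$i\ge2$ follow its equilibrium map with error at most $C\tau_i(1/t+1/\tau_1)$
at every time $t>0$. The order $\tau_i/\tau_1$, a product of ratios, is
attained whenever the limiting trajectory of the layer moves. Both assumptions
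are necessary if recruitment is to hold for all constant inputs, uniformly in
the initial state, under controls that keep the task-irrelevant nodes at or
below threshold. For layers with at most two task-relevant nodes, stability for
all inputs is equivalent to a P-matrix condition. The main tool is a theorem on
continuous piecewise-affine systems on polytopes: global asymptotic stability
for each parameter implies exponential stability uniformly in the parameter.
\end{abstract}

\section{Introduction}

Brain regions involved in a common task evolve at different speeds. Slow
cognitive areas set the activity that faster sensory areas should display,
while populations that play no part in the task are suppressed. The thalamus
communicates with many levels of this hierarchy at once, and so closes feedback
loops between regions whose timescales are far apart.

The main result of McCreesh and Cort\'es~\cite[Theorem IV.4]{MC} shows that
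linear-threshold networks with this architecture support selective inhibition
and recruitment. It assumes global exponential stability (GES) of the
reduced-order layers, and concludes that the errors vanish on each bounded time
window as the timescale ratios tend to zero. Three questions remain. How large
is the error when the ratios are positive? Does it stay small for all time?
Which assumptions are actually needed? This paper addresses all three.

\emph{Literature Review:}
Hierarchical selective recruitment was introduced by Nozari and
Cort\'es~\cite{NC1,NC2} for cortical chains and extended to thalamocortical
networks in~\cite{MC}; see~\cite{MNC} for a survey. The multilayer results
of~\cite{NC2,MC} rest on Veliov's nonsmooth Tikhonov theorem~\cite{Veliov} and
give no rate. For a single layer, uniqueness of equilibria for all inputs is a
P-matrix property~\cite{NC1}, Lyapunov diagonal stability implies GES with
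constants independent of the input~\cite{RBBC}, and total Hurwitzness does not
imply global stability~\cite{Sabau}.

Singular perturbations on the infinite interval go back to
Hoppensteadt~\cite{Hopp}. Estimates with a rate usually assume that the fast
dynamics is exponentially stable uniformly in the slow
variables~\cite[Ch.~11]{Khalil}, or contracting~\cite{BS,CBD}. The closest
antecedent of our method is the work of Simpson~\cite{Simpson} on continuous
piecewise-linear systems with two pieces and two timescales. In that setting he
proves that global asymptotic stability (GAS) of each frozen fast system
implies uniform GES \cite[Lemma 3.2]{Simpson}, and deduces that trajectories
starting within $O(\epsilon)$ of a trapping region of the critical manifold
remain so \cite[Theorem 4.1]{Simpson}. His fast system is positively
homogeneous in the state and the parameter. A saturated network is not
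homogeneous and has many intersecting switching surfaces.

\emph{Statement of Contributions:}
We consider networks with finite saturation levels and an arbitrary
interconnection graph. Our main result is Theorem~\ref{thm:main}.

The first contribution is an error bound valid for all time and all timescale
ratios below a threshold. It requires an inhibitory control direction and GAS
of the reduced-order layers, the latter only for the background inputs under
consideration. For constant background input and $t\ge\tau_1$, the error in
layer $i$ is $O(\epsilon_2\epsilon_3\cdots\epsilon_i)$, where
$\epsilon_j=\tau_j/\tau_{j-1}$. Thus the ratios multiply along the hierarchy,
and those of faster layers do not appear. This order is exact in every such
network, on every window in which the limiting trajectory of layer $i$ is not
constant.

The second contribution is a converse. For controls that keep the
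task-irrelevant nodes at or below threshold, recruitment for all constant
inputs, uniformly in the initial state, forces our assumptions and therefore
the sharp bound. We also show that stability for all inputs is an open
condition on the weights, and that it is equivalent to positivity of principal
minors when each recruited layer has at most two task-relevant nodes.

The third contribution is the tool behind the bound. Theorem~\ref{thm:uniform}
proves the conclusion of Simpson's lemma for every continuous piecewise-affine
family with states and parameters in polytopes. Its proof uses compactness, so
our constants and the threshold on the ratios are not explicit.

\section{Neuroscientific Background}

We adopt the modeling viewpoint of~\cite{MC} and recall only what is needed to
read the results.

\emph{Task-Relevant and Task-Irrelevant Populations:}
A node stands for a population of neurons, and its state is a mean firing rate.
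A task divides the nodes into two groups. Those that carry the stimulus should
follow a pattern dictated by slower regions, and the others should fall silent.

\emph{Pathways through the Thalamus:}
The thalamus relays sensory signals to the cortex and also carries signals
between cortical areas~\cite{Sherman}. The first function suggests a star with
the thalamus at its center. The second suggests a cortical chain in which every
member is also linked to the thalamus.

\section{Problem Setup}

We describe the dynamics, the topologies it covers, and the property to be
characterized.\footnote{Vector inequalities are componentwise, $\norm{\cdot}$
is the Euclidean norm, $\one$ is the vector of ones, and
$[x]_0^m=\min\{\max\{x,0\},m\}$ componentwise. We write
$x_{<i}=(x_1,\dots,x_{i-1})$, and similarly for $>i$ and $\ge i$. A polytope is
a nonempty compact convex polyhedron, possibly a single point. A map on a
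polytope is \emph{piecewise affine} if its graph is a finite union of
polytopes. Such a map is continuous and is affine on each of finitely many
polytopes covering its domain, so it is Lipschitz. Compositions of such maps
are piecewise affine. Stability is always relative to the indicated state
space. The letters $C$ and $K$ denote constants that may change from line to
line and never depend on the timescales $\tau_i$.}

\subsection{Network Modeling}

The network has $N$ layers, the thalamus included, numbered so that
$\tau_1\ge\dots\ge\tau_N>0$. Layer $i$ has $n_i$ nodes and obeys
\begin{equation}\label{eq:model}
\tau_iD_i\dot x_i=-x_i+\Big[\sum_{j=1}^NW_{ij}x_j+B_iu_i(t)+c_i(t)\Big]_0^{m_i},
\qquad x_i(0)\in X_i=[0,m_i].
\end{equation}
The entries of $m_i$ are positive and finite. The fixed diagonal matrix $D_i$,
with diagonal entries in $(0,1]$, allows unequal time constants within a layer.
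The box $X=\prod_iX_i\subset\R^n$ is forward invariant. The background input
$c(t)$ is locally absolutely continuous and takes values in a polytope
$\Cc\subset\R^n$. The control $u_i$ is measurable and takes values in a given
cone $U_i\subset\R^{p_i}$, such as $\R^{p_i}$ or the nonnegative orthant. We
set $\epsilon_i=\tau_i/\tau_{i-1}$, $\epsilon=(\epsilon_2,\dots,\epsilon_N)$
and $\epsilon_{N+1}=0$.

Write $x_i=(x_i^0,x_i^1)$, where $x_i^0$ collects the $r_i$ task-irrelevant
nodes, and partition the other data accordingly. The task-relevant rows of
$W_{ij}$ form the matrix $W_{ij}^{1,\all}=[W_{ij}^{10}\ W_{ij}^{11}]$. The
task-relevant rows of $B_i$ vanish, and its other rows form $B_i^0$.

We call a control \emph{silencing} if, from every initial state, it keeps the
argument of $[\,\cdot\,]_0^{m_i}$ nonpositive at all task-irrelevant nodes.
This is the mechanism of inhibition used in~\cite{MC}. All silencing controls
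produce the same \emph{silenced network}
\begin{equation}\label{eq:silenced}
\tau_i\dot x_i=f_i(x,c),\qquad
f_i(x,c)=D_i^{-1}\begin{bmatrix}-x_i^0\\[2pt]
-x_i^1+\big[\sum_jW_{ij}^{1,\all}x_j+c_i^1\big]_0^{m_i^1}\end{bmatrix}.
\end{equation}

\subsection{Interconnection Topology Among Network Layers}

The blocks $W_{ij}$ are arbitrary. Let $T$ be the index of the thalamus. The
hierarchical networks of~\cite{MC} have $D_i=I$, $r_1=0$, constant $c$, and
links only between consecutive cortical layers and between each of them and
layer $T$. In star-connected networks the links between cortical layers are
absent. Regions with comparable timescales can be merged into one layer by
means of $D_i$, so the thalamus may also share its timescale with a cortical
region.

\subsection{Problem Statement}

Let $N\ge2$. We call the network \emph{recruitable} if, for every constant
$c\in\R^n$, there are a silencing control and maps
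$g_i:\prod_{j<i}X_j\to X_i$ such that, with $\tau_1=1$,
\begin{equation}\label{eq:recruitable}
\lim_{\epsilon\to0}\ \sup_{x(0)\in X}\ \sup_{t\in[t_1,t_2]}
\norm{x_i(t)-g_i(x_{<i}(t))}=0
\qquad(2\le i\le N,\ \ 0<t_1<t_2<\infty).
\end{equation}
This is the recruitment requirement of~\cite{MC}, taken uniformly in the
initial state and with the targets left unspecified. We wish to decide which
networks are recruitable, and to find the size of the error for positive
$\epsilon$ and unbounded time.

\section{Hierarchical Thalamocortical Networks}

\subsection{Equilibrium Maps for Individual Layers}

Layer $i$ sees the parameter $q_i=(x_{<i},c)$, which ranges over the polytope
$Q_i=\prod_{j<i}X_j\times\Cc$. We define maps $h_i:Q_i\to X_i$ starting from
the fastest layer. Suppose that $h_{i+1},\dots,h_N$ have been defined. Let
$\pi_i(x_i,q_i)$ be the state $y\in X$ given by
\[
y_j=x_j\quad(j\le i),\qquad y_j=h_j(y_{<j},c)\quad(j>i).
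\]
The \emph{reduced-order dynamics} of layer $i$, in its own time unit, is
\begin{equation}\label{eq:reduced}
\dot x_i=F_i(x_i,q_i):=f_i(\pi_i(x_i,q_i),c),\qquad q_i\text{ constant}.
\end{equation}
Its flow $\phi_i(t,x_i,q_i)$ leaves forward invariant both $X_i$ and the
task-relevant face $X_i^1=\{x_i\in X_i:x_i^0=0\}$. We say that layer $i$ is
\emph{stable on $\Cc$} if, for every $q_i\in Q_i$, the restriction
of~\eqref{eq:reduced} to $X_i^1$ has a GAS equilibrium. In that case we denote
the equilibrium by $h_i(q_i)=(0,h_i^1(q_i))$ and continue the recursion. These
are the equilibrium maps of~\cite{MC} with all their arguments displayed. The
error of layer $i$ is
\[
e_i=x_i-h_i(q_i).
\]

\begin{lemma}\longthmtitle{Piecewise affinity and residual bounds}\label{lem:maps}
Let $0\le\ell\le N$ and let all layers $i>\ell$ be stable on $\Cc$. Then $h_i$
for $i>\ell$, and $\pi_i,F_i$ for $i\ge\max\{\ell,1\}$, are piecewise affine.
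Moreover, on $X\times\Cc$,
\begin{align}
\norm{x-\pi_i(x_i,q_i)}+\norm{f_i(x,c)-F_i(x_i,q_i)}
 &\le K\sum_{j>i}\norm{e_j}, && i\ge\max\{\ell,1\},\label{eq:res1}\\
\norm{f_i(x,c)}&\le K\sum_{j\ge i}\norm{e_j}, && i>\ell.\label{eq:res2}
\end{align}
\end{lemma}
\begin{proof}
Piecewise affinity is known for the topologies of~\cite{NC2,MC}. In general, if
$h_{i+1},\dots,h_N$ are piecewise affine, then so are $\pi_i$ and $F_i$. Every
zero of $F_i(\cdot,q_i)$ lies in $X_i^1$. Hence, if layer $i$ is stable, the
graph of $h_i$ is the zero set of $F_i$, which is a finite union of polytopes.

For $y=\pi_i(x_i,q_i)$ and $j>i$ we have
$\norm{x_j-y_j}\le\norm{e_j}+K\sum_{i<k<j}\norm{x_k-y_k}$. Induction on $j$ and
the Lipschitz property of $f_i$ give~\eqref{eq:res1}. Since
$F_i(h_i(q_i),q_i)=0$, we also have $\norm{F_i(x_i,q_i)}\le K\norm{e_i}$,
and~\eqref{eq:res2} follows.
\end{proof}

\subsection{Stability Assumptions and Conditions}

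We use the following conditions.
\begin{itemize}
\item[] (B)\quad For every $i$ with $r_i>0$, some $\hat u_i\in U_i$ satisfies
$B_i^0\hat u_i<0$.
\item[] (S$_\Cc$)\quad Layers $N,N-1,\dots,2$ are stable on $\Cc$.
\item[] (S)\quad Condition (S$_{\{c\}}$) holds for every $c\in\R^n$.
\end{itemize}
Clearly (S) implies (S$_\Cc$) for every polytope. Neither condition asks for a
rate of convergence or for uniformity in the parameter. The next result shows
that both are automatic.

\begin{lemma}\longthmtitle{Stable layers are uniformly exponentially stable}\label{lem:lyap}
Let layers $i,\dots,N$ be stable on $\Cc$. There are $\mu,K>0$ and a Lipschitz
function $V_i$ on $X_i\times Q_i$, with $\norm{e_i}\le V_i\le K\norm{e_i}$,
such that for every $\tau>0$ and every locally absolutely continuous curve
$(x_i(t),q_i(t))$ in $X_i\times Q_i$,
\begin{equation}\label{eq:lyap}
\frac{d}{dt}V_i\le-\frac{\mu}{\tau}V_i
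+K\norm{\dot x_i-\tau^{-1}F_i(x_i,q_i)}+K\norm{\dot q_i}\qquad\text{a.e.}
\end{equation}
\end{lemma}
\begin{proof}
Fix $q\in Q_i$ and $\eta>0$. By Lemma~\ref{lem:gas} there is $\theta$ such that
the Lipschitz map $\phi_i(\theta,\cdot,q)$ sends $X_i^1$ to within $\eta/2$ of
$h_i(q)$. The set $\phi_i(s,X_i,q)$ lies within $\e^{-s}\norm{m_i}$ of $X_i^1$.
Therefore $\phi_i(\theta+s,X_i,q)$ lies within $\eta$ of $h_i(q)$ for all large
$s$, and $h_i(q)$ is GAS on all of $X_i$. As $F_i$ is piecewise affine,
Theorems~\ref{thm:uniform} and~\ref{thm:converse} apply.
\end{proof}

We next express (S) in terms of the weights. In the rest of this subsection all
vectors and matrices are restricted to task-relevant nodes, and $[\,\cdot\,]$
denotes the corresponding saturation. Put $A_{[i]}=(W_{jk}^{11})_{j,k\ge i}$
and $A=A_{[2]}$. Frozen slower layers only shift the input of layers
$i,\dots,N$. If $d$ is the total input, the equilibrium equation of these
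layers is
\begin{equation}\label{eq:equil}
y=[A_{[i]}y+d].
\end{equation}
Suppose that layers $i,\dots,N$ are stable for all inputs. Reading the block
rows of~\eqref{eq:equil} from last to first shows that each block of $y$ is
given by the corresponding $h_j$. Thus~\eqref{eq:equil} has exactly one
solution $H_i(d)$. Clipping $d$ to a sufficiently large cube does not change
the right-hand side of~\eqref{eq:equil} on the state box. Consequently $H_i$ is
globally Lipschitz, and the constants in Lemma~\ref{lem:lyap} can be chosen
independently of $d$.

Whenever the layers $j>i$ are stable for all inputs, the restriction
of~\eqref{eq:reduced} to $X_i^1$ reads
\begin{equation}\label{eq:face}
D_i\dot z=-z+[\Psi(z)],\qquad
\Psi(z)=A_{ii}z+A_{i,>i}w(z)+d_i,\qquad
w(z)=H_{i+1}(A_{>i,i}z+d_{>i}),
\end{equation}
where $w$ is absent if $i=N$. In particular, (S) involves the weights only
through $A$.

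Recall that $P$ is a \emph{P-matrix} if all its principal minors are positive.
Equivalently~\cite{FP}, every $v\ne0$ has an index $k$ with $v_k(Pv)_k>0$.

\begin{proposition}\longthmtitle{Algebraic conditions for stability}\label{prop:alg}
For any interconnection graph, the following hold.
\begin{enumerate}[(i)]
\item If \textup{(S)} holds, then $I-A$ is a P-matrix.
\item If $I-A$ is a P-matrix and every layer $i\ge2$ has at most two
task-relevant nodes, then \textup{(S)} holds.
\item If $\Lambda(I-A)+(I-A)^\top\Lambda$ is positive definite for a positive
diagonal matrix $\Lambda$, then \textup{(S)} holds.
\end{enumerate}
\end{proposition}

Part (i) is the single-layer uniqueness criterion of~\cite{NC1}, and part (iii)
applies the Lyapunov function of~\cite{RBBC} to~\eqref{eq:face}. A linear
antecedent of (ii) is the theorem of Fisher and Fuller~\cite{FF} on
stabilization by diagonal scaling.

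\begin{proof}
(i) Suppose that $I-A$ is not a P-matrix. Then some $v\ne0$ has $v_k$ between
$0$ and $(Av)_k$ for every node $k$. Scale $v$ so that $|v_k|$ is at most the
saturation level of node $k$. By the intermediate value theorem there is $a_k$
with $[a_k+(Av)_k]-[a_k]=v_k$. For $y=[a]$ and $d=a-Ay$, both $y$ and $y+v$
solve~\eqref{eq:equil} with $i=2$. This contradicts (S).

For (ii) and (iii), we first make an observation. If $y$ and $y'$ both satisfy
the $k$th scalar equation of~\eqref{eq:equil}, then $v=y-y'$ has
$v_k=\sigma(A_{[i]}v)_k$ for some $\sigma\in[0,1]$. Hence
\begin{equation}\label{eq:sign}
v_k\big((I-A_{[i]})v\big)_k\le0.
\end{equation}
Under either hypothesis $I-A_{[i]}$ is a P-matrix, so~\eqref{eq:equil} has at
most one solution. It has one by Brouwer's theorem.

We now argue by downward induction on $i$, assuming that the faster layers are
stable for all inputs. Equilibria of~\eqref{eq:face} correspond to solutions
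of~\eqref{eq:equil}, so there is exactly one, $z^*$. Put $G(z)=z-\Psi(z)$. For
two points $z,z'$ let $v=(z-z',w(z)-w(z'))$. The layer-$i$ block of
$(I-A_{[i]})v$ is $G(z)-G(z')$, and~\eqref{eq:sign} holds at every node of the
faster layers.

(ii) Let $z$ and $z'$ differ only in coordinate $k$, with $z_k>z_k'$.
Then~\eqref{eq:sign} holds at all nodes other than $k$, so the P-matrix
property gives $G_k(z)>G_k(z')$. Therefore
\[
[\Psi_k(z)]-[\Psi_k(z')]\le\max\{0,\Psi_k(z)-\Psi_k(z')\}<z_k-z_k'.
\]
Each component of the vector field of~\eqref{eq:face} is thus strictly
decreasing in its own variable. For one node this proves GAS. For two nodes,
since the field is piecewise affine, its divergence is negative almost
everywhere in the rectangle $X_i^1$.

Suppose that $z^*$ is not GAS. By Lemma~\ref{lem:gas}, the intersection of the
forward images of the rectangle contains a point other than $z^*$. This
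intersection is invariant, so it contains the complete orbit of that point. The
field~\eqref{eq:face} is Lipschitz on $\R^2$. By the Poincar\'e--Bendixson
theorem~\cite[Ch.~VII]{Hartman}, each of the two limit sets of the orbit equals
$\{z^*\}$, is a periodic orbit, or contains a homoclinic orbit. If both equal
$\{z^*\}$, the orbit is itself homoclinic. In every case the rectangle contains
an invariant Jordan curve. The region it encloses is invariant, whereas
Liouville's formula shows that its area strictly decreases. This contradiction
proves GAS.

(iii) Let $\Lambda_i$ be the layer-$i$ block of $\Lambda$. The hypothesis
and~\eqref{eq:sign} give $\gamma>0$ with
\begin{equation}\label{eq:mono}
(z-z')^\top\Lambda_i(G(z)-G(z'))\ge\gamma\norm{z-z'}^2 .
\end{equation}
For a node $k$ of layer $i$, define
\[
L_k(z)=\int_0^{\Psi_k(z)}[s]\,ds-\Psi_k(z)z_k+\tfrac12z_k^2 .
\]
The integral is the maximum of $\Psi_k(z)\zeta-\zeta^2/2$ over the admissible
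rates $\zeta$ of the node. Hence $L_k\ge0$, with equality exactly when
$z_k=[\Psi_k(z)]$. Along~\eqref{eq:face}, the inequality
$(\Psi_k-z_k)([\Psi_k]-z_k)\ge([\Psi_k]-z_k)^2$ gives, almost everywhere,
\[
\dot L_k=([\Psi_k]-z_k)\dot\Psi_k-(\Psi_k-z_k)\dot z_k
\le-(D_i)_{kk}\,\dot z_k\dot G_k .
\]
By~\eqref{eq:mono}, the function $L=\sum_k(\Lambda_i)_{kk}L_k/(D_i)_{kk}$
satisfies $\dot L\le-\gamma\norm{\dot z}^2$. It vanishes only at $z^*$ and the
state space is compact, so $z^*$ is GAS.
\end{proof}

\begin{proposition}\longthmtitle{Robustness to the synaptic weights}\label{prop:open}
For fixed saturation levels and matrices $D_i$, the set of matrices $A$
satisfying \textup{(S)} is open.
\end{proposition}
\begin{proof}
Let $A$ satisfy (S) and let $\norm{A'-A}\le\delta$. Primes refer to the network
with weights $A'$. Assume inductively that its layers $j>i$ are stable for all
inputs. Fix an input $d'$ and put $\Delta=A'_{[i]}-A_{[i]}$. No constant below
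depends on $d'$.

For small $\delta$, the map $y\mapsto H_i(d'+\Delta y)$ is a contraction. Let
$y^*=(z^*,w^*)$ be its fixed point. We compare with the unperturbed
system~\eqref{eq:face} for the input $d=d'+\Delta y^*$. That system has
equilibrium $z^*$, and $w(z^*)=w^*$. For $y'=(z,w'(z))$,
\[
A'_{[i]}y'+d'=A_{[i]}y'+d+\Delta(y'-y^*).
\]
Since $H_{i+1}$ is Lipschitz, it follows that
\[
\norm{w'(z)-w(z)}\le K\delta\norm{y'-y^*},\qquad
\norm{y'-y^*}\le K\norm{z-z^*}+\norm{w'(z)-w(z)}.
\]
For small $\delta$ we obtain $\norm{y'-y^*}\le K\norm{z-z^*}$, and the two
reduced-order vector fields differ by at most $K\delta\norm{z-z^*}$.
By~\eqref{eq:lyap}, $\dot V_i\le-(\mu-K\delta)V_i$ along the perturbed
reduced-order dynamics. Hence layer $i$ is stable once $K\delta<\mu$.
\end{proof}

\subsection{Selective Inhibition and Recruitment}

We start with inhibition. Because the rates are bounded, constant feedforward
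inhibition, a mechanism studied in~\cite{NC1}, is enough.

\begin{lemma}\longthmtitle{Existence of silencing controls}\label{lem:silence}
If \textup{(B)} holds, then for every polytope $\Cc$ there is a constant control
that is silencing for all timescales and all inputs with values in $\Cc$. If
\textup{(B)} fails, there is a constant input for which no control is silencing.
\end{lemma}
\begin{proof}
The quantities $\sum_jW_{ij}x_j+c_i$ are bounded on $X\times\Cc$, so
$u_i=a\hat u_i$ is silencing for large $a>0$. If (B) fails at layer $i$, then
$B_i^0u$ has a nonnegative component for every $u\in U_i$. When all entries of
$c_i^0$ are large, some task-irrelevant node therefore has a positive argument
at each instant.
\end{proof}

The next result is the central estimate. Its kernel has integral $O(\tau_i)$,
even though layer $i$ is coupled in both directions to slower and faster
layers.

\begin{proposition}\longthmtitle{Tracking across several timescales}\label{prop:track}
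Let $0\le\ell<N$ and let all layers $i>\ell$ be stable on $\Cc$. There are
$C,\lambda,\epsilon^*>0$ with the following property. If
$\epsilon_j\le\epsilon^*$ for $j\ge\ell+2$, then every trajectory
of~\eqref{eq:silenced} satisfies, for $i>\ell$ and $t\ge0$,
\begin{equation}\label{eq:track}
\norm{e_i(t)}\le C\kappa_i(t)\max_{j>\ell}\norm{e_j(0)}
+C\int_0^t\kappa_i(t-s)\norm{\dot q_{\ell+1}(s)}\,ds,
\qquad
\kappa_i(t)=\sum_{k=\ell+1}^i\frac{\tau_i}{\tau_k}\e^{-\lambda t/\tau_k}.
\end{equation}
\end{proposition}
\begin{proof}
All layer indices in this proof lie in $\{\ell+1,\dots,N\}$. Let
$v_i(t)=V_i(x_i(t),q_i(t))$, and let $3\lambda$ be the smallest of the rates
$\mu$ in Lemma~\ref{lem:lyap}. By~\eqref{eq:res1} and~\eqref{eq:res2},
\[
\norm{\dot x_i-\tau_i^{-1}F_i}\le\frac{K}{\tau_i}\sum_{j>i}v_j,\qquad
\norm{\dot q_i}\le\norm{\dot q_{\ell+1}}
+\sum_{k<i}\frac{K}{\tau_k}\sum_{j\ge k}v_j .
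\]
Insert these bounds in~\eqref{eq:lyap} with $\tau=\tau_i$, and recall that the
timescales are nonincreasing. For a constant $K_1$ independent of the
timescales and of $\epsilon^*$, the coefficient of $v_j$ with $j\ne i$ is at
most $K_1/\tau_{\min\{i,j\}}$. The coefficient of $v_i$ is at most
$(-3\lambda+K_1\epsilon^*)/\tau_i$, and that of $\norm{\dot q_{\ell+1}}$ is at
most $K_1$. Choose
\[
R=\max\{1,K_1N^2/\lambda\},\qquad \epsilon^*=\min\{\lambda/K_1,R^{-2}\}.
\]
Then $\dot v\le Mv+K_1\norm{\dot q_{\ell+1}}\one$ almost everywhere, where
\[
M_{ii}=-2\lambda/\tau_i,\qquad M_{ij}=K_1/\tau_{\min\{i,j\}}\quad(j\ne i).
\]
The off-diagonal entries of $M$ are nonnegative, so $\e^{Mt}$ is entrywise
nonnegative and
\begin{equation}\label{eq:voc}
v(t)\le\e^{Mt}v(0)+K_1\int_0^t\e^{M(t-s)}\one\,\norm{\dot q_{\ell+1}(s)}\,ds .
\end{equation}

To bound $\e^{Mt}\one$, we show that
\[
\xi_i(t)=\sum_{k\le i}R^{\,i-2k}\,\frac{\tau_i}{\tau_k}\,\e^{-\lambda t/\tau_k}
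\]
satisfies $\dot\xi\ge M\xi$. Note that $\tau_i\dot\xi_i\ge-\lambda\xi_i$ and
$\xi_i\ge R^{-i}\e^{-\lambda t/\tau_i}$.

If $j<i$, termwise comparison gives
$(\tau_i/\tau_j)\xi_j\le R^{j-i}\xi_i\le\xi_i/R$.

If $j>i$, the terms of $\xi_j$ with $k\le i$ add up to
\[
R^{j-i}(\tau_j/\tau_i)\,\xi_i\le(R\epsilon^*)^{j-i}\xi_i\le\xi_i/R,
\]
and each term with $i<k\le j$ is at most
\[
R^{-k}(R\epsilon^*)^{j-k}\e^{-\lambda t/\tau_k}
\le R^{-i-1}\e^{-\lambda t/\tau_i}\le\xi_i/R .
\]
Hence $\xi_j\le N\xi_i/R$.

Combining the two cases,
\[
\tau_i(M\xi)_i\le\big(-2\lambda+K_1N^2/R\big)\xi_i
\le-\lambda\xi_i\le\tau_i\dot\xi_i .
\]
It follows that $\e^{Mt}\xi(0)\le\xi(t)$. Since $\xi(0)\ge R^{-N}\one$ and
$\xi_i\le R^N\kappa_i$, we get $(\e^{Mt}\one)_i\le R^{2N}\kappa_i(t)$.
Substituting in~\eqref{eq:voc} and using $\norm{e_i}\le v_i\le K\norm{e_i}$
proves~\eqref{eq:track}.
\end{proof}

We record two elementary properties of the kernel:
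\begin{equation}\label{eq:kernel}
\kappa_i(t)\le\frac{N\tau_i}{\lambda t},\qquad
\int_0^\infty\kappa_i(t)\,dt\le\frac{N\tau_i}{\lambda}.
\end{equation}
The following lemma makes no stability assumption on the layer that it
approximates. For this reason it serves both for the top layer and for the
converse.

\begin{lemma}\longthmtitle{Approximation by the reduced-order dynamics}\label{lem:reduce}
Let $1\le\ell\le N$, let all layers $i>\ell$ be stable on $\Cc$, and let
$\epsilon_j\le\epsilon^*$ for $j\ge\ell+2$. Consider a trajectory
of~\eqref{eq:silenced} with $\norm{\dot c}\le\nu$ a.e. Let $\bar x_\ell$ solve
$\tau_\ell\dot{\bar x}_\ell=F_\ell(\bar x_\ell,(x_{<\ell}(0),c(t)))$ with
$\bar x_\ell(0)=x_\ell(0)$. Then, for $t\ge0$,
\[
\norm{x_\ell(t)-\bar x_\ell(t)}\le C\e^{Ct/\tau_\ell}
\Big(\epsilon_{\ell+1}(1+\nu\tau_\ell)
+\sup_{s\le t}\norm{x_{<\ell}(s)-x_{<\ell}(0)}\Big).
\]
\end{lemma}
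\begin{proof}
The maps $f_j$ are bounded, so $\norm{\dot q_{\ell+1}}\le C/\tau_\ell+\nu$.
Integrating~\eqref{eq:track} and using~\eqref{eq:kernel} gives, for $j>\ell$,
\[
\frac1{\tau_\ell}\int_0^t\norm{e_j(s)}\,ds
\le C\epsilon_{\ell+1}(1+\nu\tau_\ell)(1+t/\tau_\ell).
\]
By~\eqref{eq:res1} and the Lipschitz property of $F_\ell$,
\[
\tau_\ell\norm{\dot x_\ell-\dot{\bar x}_\ell}
\le K\Big(\norm{x_\ell-\bar x_\ell}+\norm{x_{<\ell}-x_{<\ell}(0)}
+\sum_{j>\ell}\norm{e_j}\Big).
\]
Gronwall's inequality completes the proof.
\end{proof}

We can now state the main result. Here $\bar x_1$ is the solution of
$\tau_1\dot{\bar x}_1=F_1(\bar x_1,c(t))$ with $\bar x_1(0)=x_1(0)$, and
$x^*(t)=\pi_1(\bar x_1(t),c(t))$ is the limiting trajectory of the network.

\begin{theorem}\longthmtitle{Sharp rates and exact conditions for selective
inhibition and recruitment}\label{thm:main}
Consider~\eqref{eq:model} with $N\ge2$ and any interconnection graph, and let
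$\Cc$ be a polytope.
\begin{enumerate}[(i)]
\item \emph{Upper bounds.} Assume \textup{(B)} and \textup{(S$_\Cc$)}. There
are constant silencing controls $u_i\in U_i$ and constants $C,\epsilon^*>0$
such that the following holds. For all timescales with
$\epsilon_3,\dots,\epsilon_N\le\epsilon^*$, all $x(0)\in X$, all inputs in
$\Cc$ with $\norm{\dot c}\le\nu$ a.e., all $i\ge2$ and all $t>0$,
\begin{subequations}\label{eq:main}
\begin{align}
\text{[inhibition]:}\quad&
\norm{x_i^0(t)}\le\e^{-t/\tau_i}\norm{x_i^0(0)},\label{eq:inh}\\
\text{[recruitment]:}\quad&
\norm{x_i(t)-h_i(x_{<i}(t),c(t))}
\le C\tau_i\Big(\frac1t+\frac1{\tau_1}+\nu\Big),\label{eq:rec}\\
\text{[driving layer]:}\quad&
\norm{x_1(t)-\bar x_1(t)}\le C\epsilon_2(1+\nu\tau_1)\e^{Ct/\tau_1}.
\label{eq:drive}
\end{align}
\end{subequations}

\item \emph{Lower bound.} In the setting of \textup{(i)}, fix $\tau_1$, a
constant $c\in\Cc$, an initial state, $i\ge2$ and $0<t_1<t_2$. If $x_i^*$ is
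not constant on $[t_1,t_2]$, there is $\gamma>0$ such that, for all
sufficiently small $\epsilon$,
\[
\sup_{t\in[t_1,t_2]}\norm{x_i^1(t)-h_i^1(x_{<i}(t),c)}
\ge\gamma\,\frac{\tau_i}{\tau_1}=\gamma\,\epsilon_2\cdots\epsilon_i .
\]

\item \emph{Converse for a given input set.} Suppose that the silenced network
satisfies~\eqref{eq:rec} with $\nu=0$, with some constant $C$ and some
continuous maps $g_i:Q_i\to X_i$ in place of $h_i$, for all $i\ge2$, $t>0$,
$x(0)\in X$, constant $c\in\Cc$ and sufficiently small $\epsilon$. Then
\textup{(S$_\Cc$)} holds and $g_i=h_i$.

\item \emph{Characterization.} The network is recruitable if and only if
\textup{(B)} and \textup{(S)} hold.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Use the controls of Lemma~\ref{lem:silence}. Then
$\tau_i\dot x_i^0=-(D_i^0)^{-1}x_i^0$, where the diagonal entries of $D_i^0$
lie in $(0,1]$. This gives~\eqref{eq:inh}. Apply Proposition~\ref{prop:track}
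with $\ell=1$. Since $\norm{e_j(0)}\le\norm{m_j}$ and
$\norm{\dot q_2}\le C/\tau_1+\nu$, the bounds~\eqref{eq:kernel}
yield~\eqref{eq:rec}. Finally, \eqref{eq:drive} is Lemma~\ref{lem:reduce} with
$\ell=1$.

(ii) Choose $s_1<s_2$ in $[t_1,t_2]$ with $b=\norm{x_i^*(s_2)-x_i^*(s_1)}>0$.
By~\eqref{eq:main} and~\eqref{eq:res1}, $x\to x^*$ uniformly on $[t_1,t_2]$ as
$\epsilon\to0$. We use~\eqref{eq:res2}, and then~\eqref{eq:rec} for the layers
$j>i$. For small $\epsilon$ this gives
\[
\frac b2\le\int_{t_1}^{t_2}\norm{\dot x_i}\,dt
\le K(t_2-t_1)\Big(\frac1{\tau_i}\sup_{[t_1,t_2]}\norm{e_i}
+C\epsilon_{i+1}\Big(\frac1{t_1}+\frac1{\tau_1}\Big)\Big).
\]
The last term tends to zero. Hence $\sup\norm{e_i}\ge b\tau_i/(4K(t_2-t_1))$
for small $\epsilon$. By~\eqref{eq:inh}, the task-irrelevant part of $e_i$ is
at most $\e^{-t_1/\tau_i}\norm{m_i}=o(\tau_i)$ on this window, and the claim
follows.

(iii) We use downward induction. Let $\ell\ge2$ and suppose that all layers
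$j>\ell$ are stable on $\Cc$. Fix $q=(\hat x_{<\ell},c)\in Q_\ell$,
$z\in X_\ell$ and $s>0$. Start the network with $x_{<\ell}(0)=\hat x_{<\ell}$
and $x_\ell(0)=z$, and observe it at time $t=s\tau_\ell$. Up to that time the
slower layers move by at most $Cs\epsilon_\ell$. By Lemma~\ref{lem:reduce},
$x_\ell(t)\to\phi_\ell(s,z,q)$ as $\epsilon\to0$. Passing to the limit in the
assumed bound gives
\[
\norm{\phi_\ell(s,z,q)-g_\ell(q)}\le C/s\qquad(z\in X_\ell,\ s>0).
\]
By Lemma~\ref{lem:gas}, $g_\ell(q)$ is a GAS equilibrium of~\eqref{eq:reduced}.
Like every equilibrium, it lies in $X_\ell^1$. Thus layer $\ell$ is stable on
$\Cc$ and $h_\ell=g_\ell$.

(iv) Sufficiency is (i) with $\Cc=\{c\}$. Conversely, let the network be
recruitable. Condition (B) follows from Lemma~\ref{lem:silence}. For (S), let
$\ell\ge2$ and suppose that all layers $j>\ell$ are stable for every constant
input. Fix $q=(\hat x_{<\ell},c)$ with $c\in\R^n$. Define a new input by
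\[
c_j'=c_j+\sum_{k<\ell}W_{jk}\hat x_k\qquad(j\ge\ell),
\]
and for $j<\ell$ take $c_j'$ so negative that $\sum_kW_{jk}x_k+c_j'\le0$ on
$X$. Under $c'$, the slower layers remain at zero if they start there. Layers
$\ell,\dots,N$ then receive the same input as under the frozen parameter $q$,
so $F_\ell(\cdot,(0,c'))=F_\ell(\cdot,q)$.

Let $g_\ell$ be the map in~\eqref{eq:recruitable} for the input $c'$, and let
$\eta>0$. There is $\delta\in(0,1)$ such that
$\norm{x_\ell(1)-g_\ell(0)}\le\eta$ whenever $x_{<\ell}(0)=0$ and all ratios are
at most $\delta$. Fix $\epsilon_2=\dots=\epsilon_\ell=\delta$, which fixes
$\tau_\ell$, and let the remaining ratios tend to zero. Lemma~\ref{lem:reduce}
with $\Cc=\{c'\}$ gives
\[
\norm{\phi_\ell(1/\tau_\ell,z,q)-g_\ell(0)}\le\eta\qquad(z\in X_\ell).
\]
Since $X_\ell$ is forward invariant, the same bound holds at all later times.
As $\eta$ was arbitrary, Lemma~\ref{lem:gas} shows that $g_\ell(0)$ is a GAS
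equilibrium. This completes the induction.
\end{proof}

Together with Proposition~\ref{prop:alg}, the theorem gives a finite test that
covers all hierarchies of excitatory-inhibitory pairs.

\begin{corollary}\longthmtitle{Layers with at most two task-relevant nodes}\label{cor:two}
Suppose that every layer $i\ge2$ has at most two task-relevant nodes. Then the
network is recruitable if and only if \textup{(B)} holds and $I-A$ is a
P-matrix. In that case Theorem~\ref{thm:main}\textup{(i)} applies to every
polytope $\Cc$.
\end{corollary}

This criterion is unchanged when layers $2,\dots,N$ are permuted. For such
networks, the position of the thalamus among the recruited layers therefore
does not affect whether recruitment is possible.

\begin{remark}\longthmtitle{Comparison with the earlier theorems}
The GES hypotheses of~\cite[Theorem IV.4]{MC} imply (S). The assumption there
that $B_i^0$ has full row rank implies (B) for $U_i=\R^{p_i}$, since one can
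solve $B_i^0\hat u_i=-\one$. Condition (B) can also hold with a single control
channel per layer. Letting $\epsilon\to0$ in~\eqref{eq:main} gives the limits
of that theorem, whatever the relative speeds at which the ratios vanish.
Targets that omit the task-irrelevant states of slower layers differ from ours
by a term that tends to zero, by~\eqref{eq:inh}. Saturated cortical
chains~\cite{NC2} are the case without a thalamus.

The statement in~\cite{MC} also asks for a nonnegative feedforward term
$\bar u_i$ in the law $u_i=K_ix_i+\bar u_i$. Our control has this form whenever
(B) holds for the nonnegative orthant. The rank assumption alone cannot
guarantee such a law. For instance, take an isolated layer with zero weights,
$B_i^0=1$, $c_i^0=1$ and $c_i^1=0$. Its target is $x_i=0$, but for any fixed
$K_i$ the task-irrelevant node has argument at least $1/2$ near that point.
\end{remark}

\section{Star-connected Thalamocortical Networks}

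Theorem~\ref{thm:main} covers star-connected networks with separated
timescales, which are the subject of~\cite[Corollary V.3]{MC}. When there is no
separation, we regard the whole network as a single layer. Then $\tau_1$ is the
largest time constant and $D_1$ records the others.

\begin{corollary}\longthmtitle{Recruitment without timescale separation}\label{cor:star}
Fix the time constants of all nodes and a polytope $\Cc$, and assume
\textup{(B)}, so that a constant silencing control exists. The following are
equivalent.
\begin{enumerate}[(i)]
\item The subnetwork of task-relevant nodes has a GAS equilibrium for every
constant $c\in\Cc$.
\item There are $h:\Cc\to X$ and $C,\lambda>0$ such that, for every input with
values in $\Cc$, every initial state and every $t\ge0$, the silenced network
satisfies
\[
\norm{x(t)-h(c(t))}\le C\e^{-\lambda t/\tau_1}\norm{x(0)-h(c(0))}
+C\int_0^t\e^{-\lambda(t-s)/\tau_1}\norm{\dot c(s)}\,ds .
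\]
\end{enumerate}
\end{corollary}
\begin{proof}
Proposition~\ref{prop:track} with $N=1$ and $\ell=0$ shows that (i) implies
(ii). For the converse, take $c$ constant and $x^0(0)=0$.
\end{proof}

The asymptotic error is thus at most a constant times
$\tau_1\limsup_{t\to\infty}\norm{\dot c(t)}$. Tracking of slowly varying inputs
is obtained in~\cite[Theorem V.1]{MC} from bounds on the size of the weights.
Corollary~\ref{cor:star} identifies the exact condition for the estimate above.

\section{Examples}

The first two examples concern loops through the thalamus. The other three show
that certain restrictions in our statements cannot be removed.

\begin{example}\longthmtitle{Reciprocal loops of arbitrary strength}
Let $T\ge2$. Suppose that $I-A$ has positive definite symmetric part when the
links between thalamus and cortex are deleted. Add links with
$W_{iT}^{11}=-(W_{Ti}^{11})^\top\le0$ for the cortical layers $i\ge2$. The
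symmetric part does not change, so (S) holds by
Proposition~\ref{prop:alg}(iii), however strong the links are.
\end{example}

\begin{example}\longthmtitle{A thalamic loop that prevents recruitment}
Take $N=4$ and $T=2$, with one task-relevant node in each of layers $2,3,4$.
Let $W_{32}^{11}=-2$, $W_{43}^{11}=1$ and $W_{24}^{11}=-1$, and let the other
entries of $A$ vanish. Then $\det(I-A)=-1$, so the network is not recruitable.
The spectral radii listed after~\cite[Lemma IV.2]{MC} are all zero here,
because there are no self-loops or reciprocal links. Those inequalities, as
displayed, therefore do not suffice for the stability hypothesis
of~\cite[Theorem IV.4]{MC}. Longer loops through the thalamus must be taken
into account.
\end{example}

\begin{example}\longthmtitle{Three nodes in a layer}
Let $N=2$, $D_2=I$ and $A=-3P$, where $P$ is a cyclic permutation matrix of
order three. The principal minors of $I-A$ equal $1$ or $28$. However, $-I+A$
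has eigenvalues with real part $1/2$, so an input that places the equilibrium
in the interior of the box makes it unstable. Corollary~\ref{cor:two} thus does
not extend to three nodes.
\end{example}

\begin{example}\longthmtitle{The driving layer over long times}
Consider $\tau_1\dot x_1=-x_1+[2x_1+x_2-\tfrac12]_0^1$ and
$\tau_2\dot x_2=-x_2$, with $x(0)=(\tfrac12,1)$. Then
$\bar x_1\equiv\tfrac12$, whereas $x_1(t)\to1$ for every $\epsilon_2>0$.
Unlike~\eqref{eq:rec}, the estimate~\eqref{eq:drive} cannot be made uniform in
time.
\end{example}

\begin{example}\longthmtitle{The role of piecewise affinity}
Fix an integer $k\ge1$. For $z,q\in[0,1]$ and $e=z-q$, define the Lipschitz
field
\[
F(z,q)=-e+(1-q^k)\max\{-q,\min\{e,q\}\}.
\]
The equilibrium $z=q$ is GES for every $q$, with rate $q^k$ if $q>0$ and rate
$1$ if $q=0$. Let $0<a\le1/2$ and $\tau=(2a)^{k+1}$. Keep $\tau\dot z=F(z,q)$ at
rest at $z=q=a$ for any length of time, and then raise $q$ to $2a$ at unit
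speed. During the ramp, $-a\le e\le0$ and $\dot e=-q^ke/\tau-1\le-1/2$. The
error therefore reaches $a/2=\tau^{1/(k+1)}/4$. Lipschitz continuity and GES for
each frozen parameter thus do not guarantee an error of order $\tau$, or of any
fixed positive power of $\tau$.
\end{example}

\section{Conclusions}

A saturated linear-threshold hierarchy is recruitable by silencing controls,
for all constant inputs and uniformly in the initial state, exactly when the
controls have an inhibitory direction and the reduced-order layers below the
top are GAS. In that case, for small ratios and $t\ge\tau_1$, the error in
layer $i$ is $O(\tau_i/\tau_1)$, and this order is attained when the limiting
trajectory moves. The results leave open how to compute the threshold
$\epsilon^*$ from the weights, how to characterize (S) algebraically for larger
layers, and what can be gained from controls that temporarily excite
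task-irrelevant nodes.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

This appendix proves the results on parameter-dependent systems used above. It
does not rely on the rest of the paper. We begin with a standard fact.

\begin{lemma}\longthmtitle{GAS on a compact set}\label{lem:gas}
Let $\phi$ be the flow of a Lipschitz vector field on a compact forward
invariant set $Z$. A point $z^*\in Z$ is a GAS equilibrium if and only if
$\sup_{z\in Z}\norm{\phi(t,z)-z^*}\to0$ as $t\to\infty$.
\end{lemma}
\begin{proof}
Assume GAS and let $\eta>0$. Choose a relatively open neighborhood $O$ of $z^*$
from which trajectories stay within $\eta$ of $z^*$. The open sets
$\phi(t,\cdot)^{-1}(O)$, $t\ge0$, cover $Z$, and a finite subcover gives uniform
convergence. Conversely, the limit of a trajectory is an equilibrium. If all
trajectories are within $\eta$ of $z^*$ after time $\theta$, and $L$ is a
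Lipschitz constant, then those starting within $\eta\e^{-L\theta}$ of $z^*$
stay within $\eta$ at all times.
\end{proof}

From now on, $Z$ and $Q$ are polytopes, $F$ is piecewise affine on $Z\times Q$,
and $Z$ is forward invariant under
\begin{equation}\label{eq:frozen}
\dot z=F(z,q)
\end{equation}
for each constant $q\in Q$. We denote the flow by $\phi(t,z,q)$.

The difficulty in obtaining uniform rates is that the equilibrium may lie
arbitrarily close to several switching surfaces, at unrelated distances. The
next lemma removes it. Every magnification of a member of a polyhedral family
agrees, on a ball of fixed radius, with another member of the same family.

\begin{lemma}\longthmtitle{Magnification of polyhedral families}\label{lem:zoom}
Let $\Gamma\subset Q\times\R^k$ be a finite union of polytopes, with fibers
$\Gamma_q=\{w:(q,w)\in\Gamma\}$. There is $\rho>0$ such that, for every
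$q\in Q$ and $s\ge1$, some $q'\in Q$ satisfies
\[
(s\Gamma_q)\cap\{\norm w<\rho\}=\Gamma_{q'}\cap\{\norm w<\rho\}.
\]
\end{lemma}
\begin{proof}
List all the inequalities defining the polytopes of $\Gamma$ as
$\alpha_j^\top w+\beta_j(q)\ge0$, $j\in J$, with $\beta_j$ affine and
$\norm{\alpha_j}\le1$. For each partition $J=J_0\cup J_+\cup J_-$, the set
\[
\Pi=\big\{\big((\beta_j(q))_{j\in J_0},\,r\big):\ q\in Q,\ r\in\R,\
\beta_j(q)\ge r\ (j\in J_+),\ \beta_j(q)\le-r\ (j\in J_-)\big\}
\]
is an affine image of a polyhedron. It is therefore described by finitely many
inequalities $a^\top\zeta\le b$. Choose $\rho>0$ such that
$\rho\norm a_1<|b|$ for all these inequalities with $b\ne0$, over all
partitions. Then
\begin{equation}\label{eq:cone}
\norm\zeta_\infty\le\rho,\quad s\ge1,\quad \zeta/s\in\Pi
\qquad\Longrightarrow\qquad\zeta\in\Pi .
\end{equation}
Indeed, an inequality with $b<0$ cannot hold at $\zeta/s$, one with $b=0$ is
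homogeneous, and one with $b>0$ holds at $\zeta$ by the choice of $\rho$.

Given $q$ and $s$, take
\[
J_0=\{j:|s\beta_j(q)|\le\rho\},\qquad J_\pm=\{j:\pm s\beta_j(q)>\rho\},\qquad
\zeta=\big((s\beta_j(q))_{j\in J_0},\rho\big).
\]
Then $\zeta/s\in\Pi$, so $\zeta\in\Pi$ by~\eqref{eq:cone}. This gives $q'\in Q$
with $\beta_j(q')=s\beta_j(q)$ on $J_0$ and $\pm\beta_j(q')\ge\rho$ on $J_\pm$.
For $\norm w<\rho$, the numbers $\alpha_j^\top w+s\beta_j(q)$ and
$\alpha_j^\top w+\beta_j(q')$ have the same sign for every $j$. Hence $(q,w/s)$
and $(q',w)$ satisfy the same defining inequalities, and one lies in $\Gamma$
exactly when the other does.
\end{proof}

\begin{theorem}\longthmtitle{Pointwise GAS implies uniform GES for
piecewise-affine families}\label{thm:uniform}
Suppose that~\eqref{eq:frozen} has a GAS equilibrium $h(q)$ on $Z$ for every
$q\in Q$. Then $h$ is piecewise affine, and there is $\theta>0$ such that
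\begin{equation}\label{eq:half}
\norm{\phi(\theta,z,q)-h(q)}\le\tfrac12\norm{z-h(q)}
\qquad(z\in Z,\ q\in Q).
\end{equation}
Consequently $\norm{\phi(t,z,q)-h(q)}\le K\e^{-\mu t}\norm{z-h(q)}$ for all
$t\ge0$, with $\mu=(\ln2)/\theta$ and $K$ independent of $z$ and $q$.
\end{theorem}
\begin{proof}
The graph of $h$ is the zero set of $F$, so $h$ is piecewise affine. Let $L$ be
a Lipschitz constant of $F$. We call $e(t)=\phi(t,z,q)-h(q)$ an error
trajectory for $q$. It satisfies $\norm{\dot e}\le L\norm e$.

\emph{Step 1: uniform convergence.} Let $\eta>0$ and $q_0\in Q$. By
Lemma~\ref{lem:gas}, there is $t_0>0$ at which all error trajectories for $q_0$
have norm at most $\eta/2$. By continuity, those for $q$ near $q_0$ have norm at
most $\eta$ at time $t_0$. The same holds at later times, because
$\phi(t,Z,q)\subset\phi(t_0,Z,q)$ for $t\ge t_0$. Since $Q$ is compact, there is
$t(\eta)>0$ such that $\norm{e(t)}\le\eta$ for all $t\ge t(\eta)$, all $q$ and
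all initial states.

\emph{Step 2: choice of scale.} The set
\[
\Gamma=\big\{\big(q,(z-h(q),F(z,q))\big):z\in Z,\ q\in Q\big\}
\]
is the image of a polytope under a piecewise-affine map, and so is a finite
union of polytopes. A $C^1$ curve $e$ is an error trajectory for $q$ exactly
when $(e(t),\dot e(t))\in\Gamma_q$ for all $t\ge0$. Take $\rho$ from
Lemma~\ref{lem:zoom} and set
\[
\eta=\frac{\rho}{2(1+L)},\qquad \delta=\eta\,\e^{-Lt(\eta)},\qquad
\theta=t(\delta/2).
\]
An error trajectory with $\norm{e(0)}\le\delta$ satisfies $\norm{e(t)}\le\eta$
for all $t$. This follows from Gronwall's inequality up to time $t(\eta)$ and
from Step~1 afterwards. For such a trajectory,
\begin{equation}\label{eq:inball}
\norm{(e(t),\dot e(t))}<\rho\qquad(t\ge0).
\end{equation}

\emph{Step 3: halving.} Let $e$ be an error trajectory for $q$. If
$\norm{e(0)}\ge\delta$, then $\norm{e(\theta)}\le\delta/2$
and~\eqref{eq:half} holds. The case $e(0)=0$ is trivial. Otherwise put
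$s=\delta/\norm{e(0)}>1$ and take $q'$ from Lemma~\ref{lem:zoom}.

The point $s(e(0),\dot e(0))$ lies in $s\Gamma_q$ and has norm at most
$(1+L)\delta<\rho$. It therefore lies in $\Gamma_{q'}$, and in particular
$h(q')+se(0)\in Z$. Let $\tilde e$ be the error trajectory for $q'$ with
$\tilde e(0)=se(0)$. Its initial norm is $\delta$, so~\eqref{eq:inball} and
Lemma~\ref{lem:zoom} give $(\tilde e(t),\dot{\tilde e}(t))\in s\Gamma_q$ for all
$t$. Thus $\tilde e/s$ is an error trajectory for $q$, and it equals $e$ by
uniqueness of solutions. Hence
\[
\norm{e(\theta)}=\frac{\norm{\tilde e(\theta)}}{s}\le\frac{\delta}{2s}
=\frac{\norm{e(0)}}2 .
\]
Iterating~\eqref{eq:half} gives the exponential bound with $K=2\e^{L\theta}$.
\end{proof}

We finish with the classical supremum construction of a Lyapunov
function~\cite{Yoshizawa}, in the form needed here.

\begin{theorem}\longthmtitle{Lipschitz converse Lyapunov function}\label{thm:converse}
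Under the hypotheses of Theorem~\ref{thm:uniform}, there is a Lipschitz function
$V$ on $Z\times Q$ with $\norm{z-h(q)}\le V(z,q)\le K\norm{z-h(q)}$ and the
following property. For every $\tau>0$ and every locally absolutely continuous
curve $(z(t),q(t))$ in $Z\times Q$,
\[
\frac{d}{dt}V\le-\frac\mu\tau V+K\norm{\dot z-\tau^{-1}F(z,q)}+K\norm{\dot q}
\qquad\text{a.e.}
\]
\end{theorem}
\begin{proof}
Let $V(z,q)=\sup_{t\ge0}\e^{\mu t}\norm{\phi(t,z,q)-h(q)}$. By~\eqref{eq:half}
and $\e^{\mu\theta}=2$, the supremum may be restricted to $[0,\theta]$. On this
interval the flow is uniformly Lipschitz in $(z,q)$, so $V$ is Lipschitz, with
constant $K$ say. The two-sided bound follows by taking $t=0$ and from
$V(h(q),q)=0$. The definition also gives
$V(\phi(s,z,q),q)\le\e^{-\mu s}V(z,q)$.

Let $t$ be a time at which $z$, $q$ and $V(z,q)$ are differentiable. Compare
$(z(t+s),q(t+s))$ with $(\phi(s/\tau,z(t),q(t)),q(t))$. As $s\downarrow0$,
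\[
V(z(t+s),q(t+s))\le\e^{-\mu s/\tau}V(z(t),q(t))
+Ks\big(\norm{\dot z(t)-\tau^{-1}F(z(t),q(t))}+\norm{\dot q(t)}\big)+o(s).
\]
Subtract $V(z(t),q(t))$, divide by $s$, and pass to the limit.
\end{proof}

\end{document}
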